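\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\def\mG{\mathcal{G}}
\def\mD{\mathcal{D}}
\def\mF{\mathcal{F}}
\def\mC{\mathcal{C}}
\def\mbR{\mathbb{R}}
\def\mbC{\mathbb{C}}
\def\upj{\mathrm{j}}
\def\upe{\mathrm{e}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\def\sgn{\operatorname{sgn}}
\newcommand{\wn}[1]{\|#1\|_{\mathrm{w}}}

\begin{document}

\title{Exponential Worst-Case Overshoot of Consensus With Unbounded Heterogeneous Delays Under the Signed Laplacian Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consensus is known to survive arbitrary constant delays on a set of links whose Laplacian is at most $\gamma<1$ times that of the undelayed links. This is the delay-independent signed Laplacian condition. We study how far $n$ agents can drift apart before they agree, in the worst case over delays and bounded initial histories. For every fixed $\gamma$, however small, we construct unit-weight networks whose overshoot is exponential in $n$. We also prove an upper bound that is independent of the delays and of the number of delayed links. For $\gamma^2n\geq C\ln n$, the logarithm of the worst overshoot has the exact order $n\ln\frac{1}{1-\gamma^2}$. Here negative weights are allowed, and positive weights suffice when $\gamma$ is bounded away from zero. Finally, the classical energy estimate grows like the square root of the total weighted delay, and we show that this exponent is optimal for signed networks. The signed Laplacian condition therefore gives a delay-independent transient guarantee, but in general only an exponentially weak one.
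\end{abstract}

\section{Introduction}
A consensus criterion says that the agents eventually agree. A designer also needs to know how far apart they can get in the meantime, since states saturate and small errors may be amplified. The question is most pressing for criteria that hold for all delays, because they are meant for links about which nothing is known. The related work falls into three groups.

1) Bounded delays. Consider the protocol in which a link delays the states of both of its endpoints. With positive weights, average consensus holds if all delays are below $\pi/(2\lambda_{\max})$, where $\lambda_{\max}$ is the largest Laplacian eigenvalue \cite{olfati,bliman}. The variance and the risk of large fluctuations under noise have been analyzed for identical delays, for which the dynamics decouple into scalar modes \cite{ghaedsharaf,somarakis}.

2) Unbounded delays. Cooperative protocols without self-delays keep the states in the convex hull of their history, so they have no overshoot (see, e.g., \cite{proskurnikov}). They need not preserve the average. For the average-preserving protocol with positive weights, Bliman and Ferrari-Trecate \cite[Theorem~7]{bliman} proved consensus for all delays when the undelayed Laplacian strictly dominates the delayed one. They also proved that non-strict domination is necessary. Song \emph{et al.} \cite{song} recently developed signed Laplacian and effective resistance criteria that admit negative weights and mix small with large delays. The most demanding of their criteria for unbounded delays \cite[Corollary~3]{song} is this domination condition. The condition thus has essentially no slack. What remains to be improved is the conclusion, which says nothing about transients.

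3) Peak gain versus frequency response. For a finite-dimensional system, the peak gain exceeds the $H_\infty$ norm by a factor at most linear in the order \cite{boyd}. Networks with unbounded delays have no finite order. In harmonic analysis, the coefficient sum of a bounded polynomial in many variables can be very large \cite{bohnenblust}, and inverses in Wiener algebras are in general not controlled by spectral data \cite{nikolski}. These results concern general power series. They do not tell us what an undirected network of $n$ integrators can realize.

In this paper we determine the order of the worst transient that the signed Laplacian condition permits. Let $\gamma<1$ be the domination ratio. There are three contributions.

First, we bound the overshoot by a determinant built from the two Laplacians (Theorem~\ref{thm-upper}). The bound holds for all delays. Its exponent is linear in $n$, although the number of independent delays can be quadratic in $n$.

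Second, we show that exponential overshoot occurs for every fixed $\gamma>0$ on simple graphs with unit weights (Theorem~\ref{thm-positive}). These networks satisfy the hypotheses of Theorems~1--3 and Corollary~3 of \cite{song}. Hence none of those results can be supplemented by a transient bound that is subexponential in $n$ and independent of the delays.

Third, allowing negative weights as in \cite{song}, we match the upper bound up to an absolute constant in the exponent, uniformly in the range $\gamma^2n\geq C\ln n$ (Theorem~\ref{thm-order}). The same construction shows that the square-root dependence on the delays in the standard energy estimate has the best exponent (Theorem~\ref{thm-sqrt}).

Section~\ref{secformu} defines the overshoot. Section~\ref{secupper} proves the upper bound and Section~\ref{seclower} the lower bounds. Section~\ref{seccase} works out one instance, and Section~\ref{secconclu} lists what is left open.

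\section{Problem formulation}\label{secformu}
\subsection{Basic notations}
We write $\upj=\sqrt{-1}$, $\bm e_i$ for a coordinate vector and $\bm 1$ for the all-ones vector. The symbols $\top$ and $*$ mark transposition and conjugate transposition. The Euclidean norm and its induced norm are $\|\cdot\|$, and $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm. A contraction is a matrix of norm at most one. PSD stands for positive semi-definite, and $\preceq$ is the associated order.

The \emph{Wiener norm} of a power series $f(z)=\sum_\alpha f_\alpha z^\alpha$ in finitely many variables is $\wn{f}=\sum_\alpha|f_\alpha|$. It satisfies $\wn{fg}\leq\wn{f}\wn{g}$, with equality if $f$ and $g$ share no variable. Rational functions are identified with their Taylor series at $z=0$.

\subsection{Dominated networks}
A \emph{network} $\mG$ is a simple undirected graph on $n\geq2$ agents, with real link weights $a_e\neq0$ and a partition of the links into an undelayed set $\mF$ and a delayed set $\mD$. For $e=(i,j)$ let $b_e=\bm e_i-\bm e_j$, and put
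\begin{equation}
L_F=\sum_{e\in\mF}a_eb_eb_e^\top,\qquad L_D=\sum_{e\in\mD}|a_e|b_eb_e^\top .
\end{equation}
With constant delays $\tau_e>0$ on $\mD$, the protocol of \cite{bliman,song} is
\begin{equation}\label{consensus}
\dot x(t)=-L_Fx(t)-\sum_{e\in\mD}a_eb_eb_e^\top x(t-\tau_e).
\end{equation}
Its initial condition is a piecewise continuous \emph{history} on $[-\max_e\tau_e,0]$. The delay-independent signed Laplacian of \cite{song} is $\widehat L_0=L_F-L_D$.

\begin{assumption}\label{assump}
The matrix $\widehat L_0$ is positive definite on $\bm1^\perp$.
\end{assumption}

\begin{definition}
Let $0<\gamma<1$. A network is \emph{$\gamma$-dominated} if $L_F$ is positive definite on $\bm 1^\perp$ and $L_D\preceq\gamma L_F$.
\end{definition}

Assumption~\ref{assump} holds exactly when the network is $\gamma$-dominated for some $\gamma$. It is in force throughout, and Laplacians are inverted on $\bm1^\perp$.

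\subsection{Overshoot under unbounded heterogeneous delays}
We measure disagreement by $V(x)=(x^\top L_Fx)^{1/2}$. The energy $V^2$ agrees with the Laplacian potential of the whole network up to factors $1\pm\gamma$.

\begin{definition}[Overshoot]
$\Gamma(\mG)$ is the supremum of $V(x(t))$ over all delays, all $t\geq0$ and all histories along which $V\leq1$. We write $\Gamma(n,\gamma)$ for the supremum of $\Gamma(\mG)$ over $\gamma$-dominated networks with $n$ agents, and $\Gamma^+(n,\gamma)$ for the supremum over those with positive weights.
\end{definition}

The analysis uses normalized coordinates. Let $p=n-1$ and $L_F=O\Lambda O^\top$, where $O\in\mbR^{n\times p}$ has orthonormal columns and $\Lambda=\diag(\lambda_1,\dots,\lambda_p)\succ0$. Set
\begin{equation*}
\xi=\Lambda^{1/2}O^\top x,\qquad v_e=|a_e|^{1/2}\Lambda^{-1/2}O^\top b_e,
\end{equation*}
and $X_e=\sgn(a_e)v_ev_e^\top$. Then $\|\xi\|=V(x)$, and \eqref{consensus} becomes the case $\zeta=0$ of
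\begin{equation}\label{normalized}
\dot\xi(t)=\Lambda\Big(-\xi(t)-\sum_{e\in\mD}X_e\xi(t-\tau_e)+\zeta(t)\Big).
\end{equation}
Let $\gamma_1,\dots,\gamma_p$ be the eigenvalues of $\bar A=\sum_{e\in\mD}v_ev_e^\top$. In a $\gamma$-dominated network they lie in $[0,\gamma]$. In particular,
\begin{equation}\label{trace}
\sum\nolimits_{e\in\mD}\|v_e\|^2=\tr\bar A\leq p .
\end{equation}

Let $K(t)=\Lambda\upe^{-\Lambda t}$ for $t\geq0$ and $K(t)=0$ otherwise. To a word $(e_1,\dots,e_j)$ of delayed links, $j\geq0$, we attach the kernel
\begin{equation}\label{word}
(-1)^jK*(X_{e_1}K)*\cdots*(X_{e_j}K).
\end{equation}
Let $\Phi_\alpha$ be the sum of the kernels of the words in which each $e$ occurs $\alpha_e$ times. Iterating the variation-of-constants formula shows that the solution of \eqref{normalized} with zero history is
\begin{equation}\label{Phi}
\xi=\Phi*\zeta,\qquad\Phi(t)=\sum\nolimits_\alpha\Phi_\alpha(t-\alpha\cdot\tau).
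\end{equation}
The sum is finite on bounded time intervals. The Laplace transforms $\widehat\Phi_\alpha$ have the generating series
\begin{equation}\label{H}
H(s,z)=\sum_\alpha\widehat\Phi_\alpha(s)z^\alpha=W(s)\big(I+A(z)W(s)\big)^{-1},
\end{equation}
where $A(z)=\sum_ez_eX_e$ and $W(s)=\diag(\lambda_i/(s+\lambda_i))$.

\begin{remark}\label{rem-hinf}
If all $|z_e|\leq1$, then $\|A(z)\|\leq\gamma$ and hence $\|H(\upj\omega,z)\|\leq1/(1-\gamma)$. The frequency response is therefore bounded independently of $n$ and of the delays, and its magnitude gives no warning of the growth found below.
\end{remark}

\section{A delay-independent upper bound}\label{secupper}
The bound is expressed through
\begin{equation}
\kappa=\frac{\det(I+\bar A^2)}{\det(I-\bar A^2)}=\prod_{i=1}^p\frac{1+\gamma_i^2}{1-\gamma_i^2}.
\end{equation}
We estimate first determinants, then resolvents at a fixed frequency, and then the impulse response.

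\begin{lemma}\label{lem-det}
Let $W_1,W_2\in\mbC^{p\times p}$ be contractions and $B(z)=A(z)W_1A(z)W_2$. Then
\begin{align*}
\wn{\det(I-B)}&\leq\det(I+\bar A^2),\\
\wn{1/\det(I-B)}&\leq1/\det(I-\bar A^2).
\end{align*}
\end{lemma}

\begin{IEEEproof}
Changing the sign of a variable preserves Wiener norms, so we may take $X_e=v_ev_e^\top$. Let $\wedge^kB$ and $\vee^kB$ be the restrictions of $B^{\otimes k}$ to the antisymmetric and the symmetric tensors \cite[Ch.~I]{bhatia}. Their traces are the elementary and the complete symmetric polynomials of the eigenvalues of $B$. Thus
\begin{equation}\label{macmahon}
\begin{split}
\det(I-B)&=\sum\nolimits_{k\geq0}(-1)^k\tr\wedge^kB,\\
1/\det(I-B)&=\sum\nolimits_{k\geq0}\tr\vee^kB .
\end{split}
\end{equation}
Let $\rho$ be either $\wedge^k$ or $\vee^k$. This map is multiplicative, and $U_i=\rho(W_i)$ is a contraction. Every coefficient of $A(z)^{\otimes k}$ is a sum of Kronecker products of PSD matrices. Hence $\rho(A(z))=\sum_\alpha P_\alpha z^\alpha$ with $P_\alpha\succeq0$ and $\bar P:=\sum_\alpha P_\alpha=\rho(\bar A)$. Two applications of the Cauchy--Schwarz inequality give
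\begin{align*}
\wn{\tr\rho(B)}&\leq\sum_{\alpha,\beta}|\tr(P_\alpha U_1P_\beta U_2)|\\
&\leq\sum_{\alpha,\beta}\|P_\alpha^{1/2}U_1P_\beta^{1/2}\|_{\rm HS}\|P_\beta^{1/2}U_2P_\alpha^{1/2}\|_{\rm HS}\\
&\leq\big[\tr(\bar PU_1\bar PU_1^*)\,\tr(\bar PU_2\bar PU_2^*)\big]^{1/2}.
\end{align*}
Each trace in the last line is at most $\|\bar PU_i\|_{\rm HS}\|\bar PU_i^*\|_{\rm HS}\leq\|\bar P\|_{\rm HS}^2=\tr\rho(\bar A^2)$. Now sum over $k$ and use \eqref{macmahon} for the matrices $\mp\bar A^2$.
\end{IEEEproof}

\begin{lemma}\label{lem-resolvent}
For a contraction $W$ and unit vectors $u,v\in\mbC^p$,
\begin{equation*}
\wn{u^*(I+A(z)W)^{-1}v}\leq\sqrt{8n}\,\kappa .
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Let $B=(A(z)W)^2$ and $R=(I-B)^{-1}=I+RB$. By the matrix determinant lemma,
\begin{equation*}
v^*Rv=1+v^*RBv=\frac{\det\big(I-B(I-vv^*)\big)}{\det(I-B)}.
\end{equation*}
Since $W(I-vv^*)$ is a contraction, Lemma~\ref{lem-det} yields $\wn{v^*Rv}\leq\kappa$. The polarization identity
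$u^*Rv=\frac14\sum_{l=0}^3\upj^l(v+\upj^lu)^*R(v+\upj^lu)$
then gives $\wn{u^*Rv}\leq2\kappa$ for all unit $u,v$.

Next, $(I+AW)^{-1}=R-\sum_ez_eX_eWR$. By \eqref{trace},
\begin{equation*}
\sum\nolimits_e|u^*v_e|\,\|v_e\|\leq(u^*\bar Au\cdot\tr\bar A)^{1/2}\leq\sqrt p .
\end{equation*}
The required norm is thus at most $2\kappa(1+\sqrt p)\leq\sqrt{8n}\,\kappa$.
\end{IEEEproof}

To return to the time domain we use Hardy's inequality for the half plane \cite{hille}. If $\phi$ has a stable, strictly proper rational Laplace transform $\widehat\phi$, then
\begin{equation}\label{hardy}
\int_0^\infty|\phi(t)|\,dt\leq\frac12\int_{-\infty}^{\infty}|\widehat\phi\,'(\upj\omega)|\,d\omega .
\end{equation}
(One factors the $H^1$ function $\widehat\phi\,'$, which is the transform of $-t\phi(t)$, into two $H^2$ functions and applies Hilbert's inequality.)

\begin{lemma}\label{lem-impulse}
For all delays and all unit vectors $u,v\in\mbR^p$,
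\begin{equation*}
\int_0^\infty|u^\top\Phi(t)v|\,dt\leq4\pi np\,\kappa^2 .
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Put $Y=(I+AW)^{-1}$. Since $A$ and $W$ are symmetric, differentiating \eqref{H} gives $\partial_sH=Y^\top W'Y$, that is,
\begin{equation*}
u^\top\partial_sH\,v=-\sum_{i=1}^p\frac{\lambda_i}{(s+\lambda_i)^2}(\bm e_i^\top Yu)(\bm e_i^\top Yv).
\end{equation*}
The matrix $W(\upj\omega)$ is a contraction, so Lemma~\ref{lem-resolvent} implies
\begin{equation*}
\sum_\alpha|u^\top\widehat\Phi_\alpha'(\upj\omega)v|\leq8n\kappa^2\sum_{i=1}^p\frac{\lambda_i}{\omega^2+\lambda_i^2}.
\end{equation*}
Each fraction on the right has integral $\pi$. Apply \eqref{hardy} to every $u^\top\Phi_\alpha v$, sum over $\alpha$ and use \eqref{Phi}.
\end{IEEEproof}

\begin{theorem}\label{thm-upper}
Under Assumption~\ref{assump}, $\Gamma(\mG)\leq4\pi n^3\kappa^2$. In particular,
\begin{equation}\label{upper}
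\Gamma(n,\gamma)\leq4\pi n^3(1-\gamma^2)^{-4n}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Take a history with $\|\xi\|\leq1$. The function equal to $\xi(t)-\xi(0)$ for $t\geq0$ and to zero for $t<0$ solves \eqref{normalized} with
\begin{equation*}
\zeta(t)=-\xi(0)-\sum\nolimits_eX_e\,\xi(\min\{t-\tau_e,0\}).
\end{equation*}
Each term is a fixed unit vector times a scalar signal. The signals are bounded by $1$ and by $\|v_e\|^2$, and these bounds sum to at most $n$ by \eqref{trace}. Lemma~\ref{lem-impulse} gives $\|\xi(t)\|\leq1+4\pi n^2p\kappa^2\leq4\pi n^3\kappa^2$. Finally, \eqref{upper} follows from $1+\gamma^2\leq(1-\gamma^2)^{-1}$.
\end{IEEEproof}

The bound can be read in terms of the signed effective resistances $r_e=b_e^\top\widehat L_0^{-1}b_e$. Their signs enter the consensus criteria of \cite{song}, and their sizes control the transient.

\begin{corollary}
Every $\gamma$-dominated network satisfies
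$\Gamma(\mG)\leq4\pi n^3\exp\big(4\gamma\sum_{e\in\mD}|a_e|r_e\big)$.
\end{corollary}

\begin{IEEEproof}
We have $\ln\frac{1+\gamma_i^2}{1-\gamma_i^2}\leq\frac{2\gamma_i^2}{1-\gamma_i^2}\leq\frac{2\gamma\gamma_i}{1-\gamma_i}$, and $\sum_i\frac{\gamma_i}{1-\gamma_i}=\tr(\widehat L_0^{-1}L_D)=\sum_e|a_e|r_e$.
\end{IEEEproof}

\begin{remark}
The usual way to bound a Wiener norm is to count monomials and apply Parseval's identity. That gives an exponent proportional to $|\mD|$, which can be of order $n^2$. The positivity of the $P_\alpha$ in Lemma~\ref{lem-det} replaces $|\mD|$ by $n$, and treating two factors $A(z)$ at a time produces $\gamma^2$ in place of $\gamma$.
\end{remark}

\section{Networks with exponential overshoot}\label{seclower}
\subsection{From Wiener norms to trajectories}
When delays are long, echoes that have used different combinations of links arrive at different times. A suitable history can then align their signs. To make this precise, fix an input link $e_0\in\mD$ and two agents $i,j$. Let $\mD'=\mD\setminus\{e_0\}$, assumed nonempty, and
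\begin{equation}\label{f}
f(z)=a_{e_0}(\bm e_i-\bm e_j)^\top\Big(L_F+\sum_{e\in\mD'}a_ez_eb_eb_e^\top\Big)^{-1}b_{e_0}.
\end{equation}
Choose $\nu_e>0$ for $e\in\mD'$. List the distinct values of $\alpha\cdot\nu$ as $0=t_0<t_1<\cdots$, and put $c_l=\sum_{\alpha\cdot\nu=t_l}f_\alpha$.

\begin{lemma}\label{lem-long}
Let $h\in\mbR^n$ satisfy $b_{e_0}^\top h=1$. Fix $J\geq0$ and $T>0$, and put $\Delta=\min_{l\leq J}(t_{l+1}-t_l)$, $k=\lfloor t_J/\min_e\nu_e\rfloor$, $\lambda=\min_l\lambda_l$ and $t^*=Tt_{J+1}$. Take the delays
\begin{equation*}
\tau_e=T\nu_e\ \ (e\in\mD'),\qquad\tau_{e_0}=t^*+T\max\nolimits_e\nu_e .
\end{equation*}
Then some history with values in the segment $[-h,h]$ gives
\begin{equation}\label{long}
x_i(t^*)-x_j(t^*)\geq\sum_{l=0}^J|c_l|-\frac{2|a_{e_0}|}{\lambda}(2n)^{2k+2}\upe^{-\lambda\Delta T/2}.
\end{equation}
Consequently, for suitable delays and such histories, $x_i-x_j$ exceeds any given number below $\wn f$.
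\end{lemma}

\begin{IEEEproof}
Define $w$ on $[0,t^*)$ by $w(t^*-r)=-\sgn c_l$ for $Tt_l<r\leq Tt_{l+1}$. Use the history $x(\theta)=w(\theta+\tau_{e_0})h$ for $\theta<-T\max_e\nu_e$, and $x(\theta)=0$ afterwards. The links of $\mD'$ see only the zero part of this history. On $[0,t^*)$, the link $e_0$ acts as the external input $-a_{e_0}b_{e_0}w(t)$.

Put $u=\Lambda^{-1/2}O^\top(\bm e_i-\bm e_j)$ and $v=a_{e_0}\Lambda^{-1/2}O^\top b_{e_0}$, so that $\|u\|\|v\|\leq2|a_{e_0}|/\lambda$. With $\Phi$ and $H$ formed from $\mD'$, we have $f(z)=u^\top H(0,z)v$ and
\begin{equation*}
x_i(t^*)-x_j(t^*)=\sum_{l=0}^J\sgn(c_l)\int_{Tt_l}^{Tt_{l+1}}u^\top\Phi(r)v\,dr .
\end{equation*}
Expand $\Phi$ into words. Those of total delay at least $t^*$ contribute nothing. Any other word has total delay $Tt_l$ with $l\leq J$, and length at most $k$. Let $\phi$ be its kernel \eqref{word}, multiplied by $u^\top$ and $v$. Its contribution differs from $\sgn(c_l)\int_0^\infty\phi$ by at most $2\int_{T\Delta}^\infty|\phi|$. The main terms add up to $\sum_{l\leq J}|c_l|$.

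For the errors, $\|K(t)\|\leq\sum_l\lambda_l\upe^{-\lambda_lt}$ gives $\int_0^\infty\|K(t)\|\upe^{\lambda t/2}dt\leq2p$. This weighted integral is submultiplicative under convolution. By \eqref{trace}, the errors total at most
\begin{equation*}
2\|u\|\|v\|\upe^{-\lambda\Delta T/2}\sum\nolimits_{m=0}^k(2p)^{m+1}p^m .
\end{equation*}
Twice the last sum is at most $4(2p)^{k+1}p^k\leq(2n)^{2k+2}$, which proves \eqref{long}.

For the final assertion take the $\nu_e$ rationally independent, so that $\sum_l|c_l|=\wn f$. Choose first $J$ and then $T$ large.
\end{IEEEproof}

\begin{remark}
The delay ratios in $\mD'$ need no tuning, since almost every $\nu$ is rationally independent. Approximating $w$ in $L^1$ shows that smooth histories do as well, up to an arbitrarily small loss. The proof also shows that a bounded disturbance on a single link produces the same growth in a network that starts at rest.
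\end{remark}

\subsection{Networks with positive weights}
A \emph{cell} is a $\beta$-dominated network with positive weights and two terminals $0$ and $1$. Its \emph{impedance} is
\begin{equation*}
Z(z)=(\bm e_1-\bm e_0)^\top\Big(L_F+\sum_{e\in\mD}a_ez_eb_eb_e^\top\Big)^{-1}(\bm e_1-\bm e_0).
\end{equation*}
This is the effective resistance when each delayed link has conductance $a_ez_e$, so the series and parallel rules apply. We put $r=Z(0)$.

A \emph{ladder} consists of $N\geq2$ copies of a cell that share the terminal $0$. Their other terminals $1,\dots,N$ are joined by delayed links $(i,i+1)$ of weight $a>0$. To reach a prescribed number of agents, we may attach leaves to agent $0$ by undelayed unit links.

\begin{lemma}\label{lem-ladder}
If $\beta+4ar\leq\gamma<1$, then the ladder is $\gamma$-dominated and $\Gamma(\mG)\geq(a\wn Z)^{N-1}$. Moreover, for suitable delays and a history in $[-1,1]^n$, the difference $x_N-x_0$ exceeds any given number below $(a\wn Z)^{N-1}$.
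\end{lemma}

\begin{IEEEproof}
By Dirichlet's principle, the undelayed links of copy $i$ carry energy at least $(x_i-x_0)^2/r$. Hence
\begin{equation*}
a\sum_{i<N}(x_i-x_{i+1})^2\leq4a\sum_{i\leq N}(x_i-x_0)^2\leq4arV(x)^2,
\end{equation*}
and the ladder is $\gamma$-dominated.

Consider \eqref{f} for the input link $(1,2)$ and the agents $N,0$. Ground agent $0$ and eliminate all nonterminal agents. Let $D=\diag(Z_1,\dots,Z_N)$, where $Z_i$ is $Z$ in the variables of copy $i$. Let $y_i$ be the variable of link $(i,i+1)$, and $b_i=\bm e_i-\bm e_{i+1}$. Then
\begin{equation*}
f=a\,\bm e_N^\top\Big(D^{-1}+a\sum\nolimits_{i=2}^{N-1}y_ib_ib_i^\top\Big)^{-1}b_1 .
\end{equation*}
In the Neumann series, the coefficient of $y_2\cdots y_{N-1}$ is a sum over the orderings of $2,\dots,N-1$. Since $b_i^\top Db_j=0$ for $|i-j|>1$, only the monotone ordering survives. The coefficient is therefore $\pm a^{N-1}Z_2\cdots Z_N$. Its factors share no variable, so $\wn f\geq(a\wn Z)^{N-1}$.

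Let $h$ equal $1$ at agent $1$, vanish at agent $0$ and outside copy $1$, and be harmonic for the undelayed links elsewhere. Its entries lie in $[0,1]$ by the maximum principle, and $V(h)=r^{-1/2}$. Since $V(x)\geq r^{-1/2}|x_N-x_0|$, both claims follow from Lemma~\ref{lem-long}.
\end{IEEEproof}

It remains to find cells whose impedance has a large Wiener norm. The first is built on the diamond graphs, familiar from metric embedding theory \cite{newman}. Fix an integer $q\geq2$. In $\mC_0$, the terminals are joined by one delayed link and by $2q$ internally disjoint undelayed paths of length two. To obtain $\mC_{k+1}$, take a 4-cycle with terminals at opposite corners and replace each side by a copy of $\mC_k$. All weights equal one.

\begin{lemma}\label{lem-diamond}
The cell $\mC_k$ is $(1/q)$-dominated, with $r=1/q$ and $\wn Z>k/(3q^3)$.
\end{lemma}

\begin{IEEEproof}
Each delayed link is parallel to its own undelayed paths of total conductance $q$, which gives the domination. The cell $\mC_0$ has admittance $q+z$. Expand the admittance of $\mC_k$ by degree as
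\begin{equation*}
1/Z=q\,(1+\ell_k/q+Q_k/q^2+\cdots).
\end{equation*}
Number the four children of $\mC_{k+1}$ so that $1,2$ are in series, as are $3,4$. The identity $\frac{yy'}{y+y'}=\frac{y+y'}4-\frac{(y-y')^2}{4(y+y')}$ confirms the constant term $q$. It also shows that $\ell_k$ is the average of all $4^k$ variables, and that $Q_0=0$ and
\begin{equation*}
Q_{k+1}=\frac14\sum_{i=1}^4Q_k^{(i)}-\frac{(\ell_k^{(1)}-\ell_k^{(2)})^2+(\ell_k^{(3)}-\ell_k^{(4)})^2}{8}.
\end{equation*}

Unroll this recursion and consider the coefficient of $z_ez_{e'}$ in $Q_k$, where $e\neq e'$. A subcell $\mC_i$ with $i\geq1$ contributes $-4^{1-k-i}$ if the two links lie in the same child. It contributes $+4^{1-k-i}$ if they lie in two children in series, and zero otherwise. If the series case occurs at level $j$, the coefficient is
\begin{equation*}
4^{1-k}\Big(4^{-j}-\sum\nolimits_{i=j+1}^k4^{-i}\Big)\geq\tfrac23\,4^{1-k-j}.
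\end{equation*}
There are $4^{k-j}\cdot2\cdot16^{j-1}$ such pairs. Each level $j=1,\dots,k$ thus adds at least $1/3$ to $\wn{Q_k}$.

Finally, $qZ=1-\ell_k/q+(\ell_k^2-Q_k)/q^2+\cdots$ and $\wn{\ell_k^2}=1$. Hence $q\wn Z\geq1+(k/3-1)/q^2>k/(3q^2)$.
\end{IEEEproof}

The second cell, the \emph{triangle cell}, has six agents and serves for $\gamma$ near one. It has three corners, two of which are the terminals. Each pair of corners is joined by a delayed link of weight $\beta$ and by an undelayed path of two links of weight $2$. It is $\beta$-dominated with $r=2/3$. We estimate its impedance by the classical method for Wiener norms of powers \cite{kahane}. This rests on van der Corput's lemma \cite[Ch.~VIII]{stein}: if $\varphi$ is real and smooth with $|\varphi''|\geq\mu>0$ on an interval, then $|\int\upe^{\upj\varphi}|\leq8\mu^{-1/2}$ over that interval.

\begin{lemma}\label{lem-triangle}
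There is an absolute $c_1>0$ such that the triangle cell satisfies $\wn Z\geq c_1(1-\beta)^{-5/4}$ for all $\beta$ close enough to one.
\end{lemma}

\begin{IEEEproof}
The three sides have admittances $y_i=1+\beta z_i$, $i=0,1,2$, where side $0$ joins the terminals. Put $g=\big(1+\frac{y_1y_2}{y_1+y_2}\big)^{-1}$. Then $Z=g/(1+\beta z_0g)$, so
\begin{equation}\label{Zsum}
\wn Z=\sum\nolimits_{k\geq1}\beta^{k-1}\wn{g^k}.
\end{equation}
For $|z_1|,|z_2|<1/\beta$, both $y_1$ and $y_2$ have positive real part. Hence the series of $g^k$ converges absolutely on the unit torus.

Write $\beta=1-\eta^2$, and set $z_1=-\upe^{-\upj\eta\theta}$ and $z_2=-\upe^{-\upj\eta}$ with $\theta\in[1,2]$. Uniformly in $\theta$, we have $y_1=\upj\eta\theta+O(\eta^2)$ and $y_2=\upj\eta+O(\eta^2)$. For small $\eta>0$ it follows that
\begin{equation*}
g=\upe^{-\upj\eta\psi(\theta)+R},\qquad\psi(\theta)=\frac{\theta}{1+\theta},\qquad|R|\leq C_0\eta^2,
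\end{equation*}
with an absolute $C_0\geq2$. Let $1\leq k\leq1/(C_0\eta^2)$. Then $\operatorname{Re}\upe^{kR}\geq\upe^{-1}\cos1>1/6$, so
\begin{equation*}
\Big|\int_1^2g^k\,\upe^{\upj k\eta\psi(\theta)}d\theta\Big|\geq\frac16 .
\end{equation*}
A monomial in $z_1,z_2$ has modulus one and a phase affine in $\theta$, while $|\psi''|\geq2/27$. By van der Corput's lemma, the same integral has modulus at most $8(2k\eta/27)^{-1/2}\wn{g^k}$. Thus $\wn{g^k}\geq\frac1{48}(2k\eta/27)^{1/2}$. Also $\beta^{k-1}\geq1-k\eta^2\geq1/2$. Summing these terms of \eqref{Zsum} gives $\wn Z\geq c_1\eta^{1/2}\eta^{-3}$.
\end{IEEEproof}

\begin{theorem}\label{thm-positive}
(a) For every $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. For all sufficiently large $n$, some $\gamma$-dominated network with $n$ agents and unit weights has $\Gamma(\mG)\geq2^{c_\gamma n}$. For suitable constant delays and a history in $[-1,1]^n$, two of its agents come to differ by at least $2^{c_\gamma n}$.

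(b) There is an absolute $\delta_0>0$ such that $\Gamma^+(n,\gamma)\geq(1-\gamma)^{-n/50}$ whenever $n\geq20$ and $1-\delta_0\leq\gamma<1$.
\end{theorem}

\begin{IEEEproof}
Suppose a cell has $n_c+1$ agents and $n\geq4n_c$. Then a ladder with $n$ agents can hold $N=\lfloor(n-1)/n_c\rfloor$ copies, and $N-1\geq n/(2n_c)$.

(a) Use $\mC_k$ with $q=\lceil5/\gamma\rceil$, $k=6q^3$ and $a=1$. By Lemma~\ref{lem-diamond}, $\beta+4ar=5/q\leq\gamma$ and $a\wn Z>2$. Lemma~\ref{lem-ladder} gives the claim with $c_\gamma=1/(2n_c)$.

(b) Let $\delta=1-\gamma$. Use the triangle cell with $\beta=1-2\delta$ and $a=3\delta/8$, so that $\beta+4ar=\gamma$ and $n_c=5$. By Lemma~\ref{lem-triangle}, $a\wn Z$ is at least a constant times $\delta^{-1/4}$. This exceeds $\delta^{-1/5}$ for small $\delta$. Lemma~\ref{lem-ladder} applies with $N-1\geq n/10$.
\end{IEEEproof}

In part (a) the delayed links hold at most a fraction $\gamma$ of the energy of any state, so the signed Laplacian test is passed with as much room as desired. Nevertheless each cell doubles the worst-case amplitude passed along the ladder. The cells are large: the proof gives only $c_\gamma=\exp(-O(\gamma^{-3}))$.

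\subsection{Signed networks and the exact order}
Negative undelayed links allow a much more efficient construction for small $\gamma$. The idea of chaining orthogonal matrices whose entries have equal modulus is due to Bohnenblust and Hille \cite{bohnenblust}. We place such a chain inside the inverse of a Laplacian.

Let $d\geq2$ be a power of two and $k\geq1$. Let $U$ be the symmetric orthogonal Sylvester--Hadamard matrix with entries $\pm d^{-1/2}$. Let $E$ be the adjacency matrix of the path on the \emph{layers} $0,\dots,k+1$. Put
\begin{equation}
M=\tfrac34I+\tfrac18E\otimes U,\qquad P=M^{-1}.
\end{equation}
Since $\|E\otimes U\|\leq2$, we have $I\preceq P\preceq2I$. The rows are indexed by $\mu=(l,i)$ with $0\leq l\leq k+1$ and $0\leq i<d$.

The network $\mG_{d,k}$ has an agent $0$ and two agents $\mu^+,\mu^-$ for each $\mu$, so $n=2(k+2)d+1$. With $y_\mu=x_{\mu^+}-x_{\mu^-}$ and $s_\mu=x_{\mu^+}+x_{\mu^-}-2x_0$, define
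\begin{equation}\label{LF}
x^\top L_Fx=\tfrac12y^\top Py+\tfrac12\sum\nolimits_\mu P_{\mu\mu}s_\mu^2 .
\end{equation}
The symmetric matrix $L_F$ has zero row sums, so it is the Laplacian of a signed graph. The product $x_{\mu^+}x_{\mu^-}$ cancels in \eqref{LF}, so this graph has no link $(\mu^+,\mu^-)$. We add these pairs as the delayed links, each with weight $\gamma/2$.

\begin{lemma}\label{lem-hadamard}
Let $G=d^{-1}(\gamma\sqrt d/8)^{k+1}$. The network $\mG_{d,k}$ is $\gamma$-dominated and has overshoot at least $G/\sqrt2$. This remains true if leaves are attached to agent $0$.

Moreover, let $T=(4k+4)\ln(2n)$. In $\mG_{d,k}$ itself, there are delays in $[Td^k,(k+3)Td^k]$ and a history in $[-\frac12,\frac12]^n$ for which two agents come to differ by at least $G-1$.
\end{lemma}

\begin{IEEEproof}
By \eqref{LF},
\begin{equation*}
V(x)^2\geq\tfrac12(\|y\|^2+\|s\|^2)=\|x-x_0\bm1\|^2 .
\end{equation*}
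Hence $\lambda\geq1$, and $x^\top L_Dx=\frac\gamma2\|y\|^2\leq\gamma V(x)^2$.

Take the link of $\mu_0=(0,0)$ as input, and observe the two agents of $\mu_1=(k+1,0)$. In the coordinates $(y,s)$ the quadratic form in \eqref{f} is block diagonal. With $D_z=\diag(z_\mu)$ and $z_{\mu_0}=0$, we get
\begin{equation*}
f=\gamma\big[(P+\gamma D_z)^{-1}\big]_{\mu_1\mu_0}=\gamma\sum_{j\geq0}(-\gamma)^j\big[M(D_zM)^j\big]_{\mu_1\mu_0}.
\end{equation*}
One factor $M$ changes the layer by at most one, so $f$ has no term of degree below $k$. A term of degree $k$ picks one variable from each of the layers $1,\dots,k$. Each of these $d^k$ monomials comes from exactly one walk, and its coefficient is $\pm(\gamma/(8\sqrt d))^{k+1}$. The absolute values sum to $G$.

The vector $h=b_{e_0}/2$ has $V(h)^2=P_{\mu_0\mu_0}/2\leq1$, while $V(x)\geq|y_{\mu_1}|/\sqrt2$. Lemma~\ref{lem-long} now gives overshoot at least $G/\sqrt2$. Leaves change neither $f$ nor $V(h)$, and they preserve domination.

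For the last claim let $\nu_{(l,i)}=d^k+id^{l-1}$ for $1\leq l\leq k$, and $\nu_\mu=d^k$ in the two outer layers. By uniqueness of base-$d$ expansions, the $d^k$ monomials above take the distinct values $\alpha\cdot\nu=kd^k,\dots,(k+1)d^k-1$. Monomials of higher degree have $\alpha\cdot\nu\geq(k+1)d^k$. Choose $J$ with $t_J=(k+1)d^k-1$. Then $t_{J+1}=(k+1)d^k$, $\Delta\geq1$, $\lfloor t_J/\min_\mu\nu_\mu\rfloor=k$ and $\sum_{l\leq J}|c_l|=G$. The error in \eqref{long} is at most $\gamma(2n)^{2k+2}\upe^{-T/2}<1$. The range of the delays follows from $d^k\leq\nu_\mu<2d^k$.
\end{IEEEproof}

\begin{theorem}\label{thm-order}
There are absolute constants $c,C>0$ such that, for all $n\geq2$ and $\gamma\in(0,1)$ with $\gamma^2n\geq C\ln n$,
\begin{equation}\label{order}
c\,n\ln\frac1{1-\gamma^2}\leq\ln\Gamma(n,\gamma)\leq5\,n\ln\frac1{1-\gamma^2}.
\end{equation}
For every $\gamma_0>0$, the same statement holds for $\Gamma^+(n,\gamma)$ in the range $\gamma\geq\gamma_0$, with $c$ and $C$ depending on $\gamma_0$.
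\end{theorem}

\begin{IEEEproof}
If $C\geq7$, then $\ln(4\pi n^3)\leq\gamma^2n\leq n\ln\frac1{1-\gamma^2}$, and the upper bound follows from \eqref{upper}. For the lower bound, note that a large $C$ forces $n$ to be large.

Case 1: $\gamma\geq1-\delta_0$. Theorem~\ref{thm-positive}(b) and $1-\gamma\leq1-\gamma^2$ give the claim for both $\Gamma^+$ and $\Gamma$.

Case 2: $\gamma<1-\delta_0$. Here $\ln\frac1{1-\gamma^2}\leq\gamma^2/\delta_0$. The claim for $\Gamma^+$ then follows from Theorem~\ref{thm-positive}(a) applied with $\gamma_0$. For $\Gamma$, take a power of two $d\in[256/\gamma^2,512/\gamma^2)$ and $k=\lfloor(n-1)/(2d)\rfloor-2$. Then $k+1\geq\gamma^2n/1024-3$. For large $C$ we have $k\geq1$ and $d\leq n$. Since $\gamma\sqrt d/8\geq2$, Lemma~\ref{lem-hadamard} gives
\begin{equation*}
\ln\Gamma(n,\gamma)\geq(k+1)\ln2-\ln(\sqrt2\,n)\geq\gamma^2n/2000
\end{equation*}
once $C$ is large enough.
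\end{IEEEproof}

Exponential overshoot needs long delays, and the next result says how long. Its first part is the standard Lyapunov--Krasovskii estimate, included for comparison.

\begin{theorem}\label{thm-sqrt}
Let $S=\sum_{e\in\mD}|a_e|\tau_e$, and consider histories in $[-1,1]^n$.

(a) Under Assumption~\ref{assump}, $\|x(t)\|\leq\sqrt{n+4S}$ for all $t\geq0$.

(b) For all $\gamma,\epsilon\in(0,1)$ there is a sequence of $\gamma$-dominated signed networks, with delays and histories, along which $S\to\infty$, $n=O(\ln S)$ and $\sup_t\max_i|x_i(t)|\geq S^{1/2-\epsilon}$.
\end{theorem}

\begin{IEEEproof}
(a) Let
\begin{equation*}
\Psi(t)=\|x(t)\|^2+\sum_{e\in\mD}|a_e|\int_{t-\tau_e}^t(b_e^\top x(\theta))^2d\theta .
\end{equation*}
The inequality $2|uv|\leq u^2+v^2$ gives $\dot\Psi\leq-2x^\top\widehat L_0x\leq0$ almost everywhere. Also $\Psi(0)\leq n+4S$.

(b) Fix a power of two $d$ with $d^{\epsilon/2}\geq8/\gamma$, and let $k\to\infty$ in the second part of Lemma~\ref{lem-hadamard}. Then $n=O(k)$, $T=O(k\ln k)$ and $\ln S=(1+o(1))k\ln d$. Some agent reaches modulus $(G-1)/2$, where $G\geq d^{(k+1)(1-\epsilon)/2-1}$. This exceeds $S^{1/2-\epsilon}$ for large $k$.
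\end{IEEEproof}

\begin{remark}
The Laplace-transform model in \cite{song} corresponds to a history that vanishes for $t<0$. In that case $\Psi(0)=\|x(0)\|^2$, and the Euclidean norm never exceeds its initial value. The growth proved here is driven by the signal in transit on a link, or by a persistent disturbance. It cannot be seen in a simulation that starts with empty links and has no disturbance.
\end{remark}

\section{Numerical example}\label{seccase}
The values in this section come from the formulas above and involve no simulation. Take $\mG_{d,k}$ with $\gamma=1/2$, $d=1024$ and $k=39$. It has $83\,969$ agents. It reaches average consensus for all delays, and its frequency response is bounded by $2$ (Remark~\ref{rem-hinf}). The differences across the delayed links obey
\begin{equation*}
\dot y_\mu(t)=-(Py(t))_\mu-\tfrac12y_\mu(t-\tau_\mu).
\end{equation*}
Consider histories in which only two agents are nonzero, with opposite values in $[-\frac12,\frac12]$ across the input link.

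If the delays are identical, then $\frac{d}{dt}\|y\|\leq-\|y(t)\|+\frac12\|y(t-\tau)\|$. Hence $\|y(t)\|\leq1$ forever, however large $\tau$ is. With the heterogeneous delays of Lemma~\ref{lem-hadamard}, one coordinate of $y$ reaches $2^{30}-1>10^9$. In this network the overshoot is due entirely to heterogeneity. The delays used exceed $2^{390}$, so the example marks a limit on what a delay-independent theorem can promise. For moderate delays, Theorem~\ref{thm-sqrt}(a) is the relevant bound.

\section{Conclusion}\label{secconclu}
The signed Laplacian condition bounds the transient of delayed consensus uniformly in the delays. For each fixed domination ratio the best such bound is exponential in the number of agents, even with unit weights. For signed networks with $\gamma^2n\geq C\ln n$, it is $(1-\gamma^2)^{-\Theta(n)}$.

We have not determined the constant in this exponent, nor the rate for positive weights as $\gamma\to0$. The localization of electrical flows in positively weighted graphs \cite{schild} suggests that the latter rate is much smaller than $\gamma^2$.

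\end{document}
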